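# A Dense Random Causal Graph Can Be Learned from a Constant Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Neyman-Pearson causal discovery when the number of samples $n$ is fixed and the number of vertices $d$ grows. The model is a linear Gaussian system on a dense random acyclic graph, with unknown causal order and weights from a known finite alphabet. We show that a number of samples independent of $d$ makes both edge error rates $O(\log d/d)$, and we give a polynomial-time detector that achieves this. In the limit of weak weights the threshold is sharp. Almost every edge is recovered if the entropy of a weight is below the Gaussian capacity $\frac12\log(1+n\operatorname{Var}(\text{weight}))$. If it is above, the optimal detector is asymptotically no better than guessing. For unit weights and edge probability one half, 25 samples suffice and 6 do not.

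## I. Introduction

Causal graphs must often be inferred from few observations, and false edges and missed edges may carry different costs. Shaska and Mitra [1] place a prior on the graph and minimize the false negative rate under a constraint on the false positive rate, using the metrics of [2], [3]. They derive the optimal detector and bound its performance by Rényi divergences between mixtures over graphs. In their Figure 2, with ten samples from a small random graph with unit weights, this detector is far ahead of the practical methods. Both the detector and the bounds become impractical to evaluate as the graph grows.

We ask what happens in that experiment if the graph grows and the number of samples does not. A typical vertex then has $\Theta(d)$ parents, so its regression is badly underdetermined, and one might expect every detector to fail. We show that the optimal error rates instead tend to zero once $n$ exceeds a constant. The earlier vertices form an error-correcting code for the parent sets of the later ones.

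Existing guarantees do not reach this regime. Equal-variance models are identifiable [4], and exact recovery with in-degree $q$ and bounded condition number takes on the order of $q\log(d/q)$ samples [5]. Daskalakis, Kandiros and Yao [6] remove the condition number from the upper bound. Recent work improves computation [7] and controls false discoveries in bounded-degree graphs [8]. The recovery bounds of [5], [6] are worst-case statements for real weights, and on dense graphs they ask for $\Omega(d)$ samples. We use a finite alphabet and average over the prior, and we need $O(1)$.

The closest results concern regression. Gamarnik, Kızıldağ and Zadik [9], [10] recover discrete coefficients from one sample by lattice reduction, given an independent design and extremely small noise. Here the noise has unit variance and the order is unknown. Moreover, the design satisfies many approximate linear relations with coefficients in the same alphabet as the unknowns. Reeves, Xu and Zadik [11] proved an all-or-nothing transition for sparse regression, at a sample size that grows with the number of parents. We also rely on two known phenomena: inverses of random triangular matrices grow exponentially [12], and variances in simulated causal graphs tend to reveal the order [13].

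The paper makes three contributions.

1. We show that a constant number of samples suffices for every finite weight distribution. For weak weights we locate an all-or-nothing threshold.
2. For unit weights and fair-coin edges we place the required number of samples between 7 and 25. We also obtain a constant for the uniform prior on acyclic graphs used in [1].
3. We give a polynomial-time algorithm that attains the weak-weight threshold.

Section II sets up the problem, Section III states the fundamental limits, Section IV presents the algorithm, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

Let $A\in\mathbb R^{d\times d}$ be the weight matrix of a directed acyclic graph (DAG), and let $x_i\in\mathbb R^n$ collect the $n$ samples of vertex $i$. After scaling by the known noise level, the model of [1] is
$$x_i=\sum_j A_{ij}x_j+w_i,\qquad w_i\sim N(0,I_n)\text{ independent.}$$

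### A. Error Metrics

Put $\chi_{ij}=1$ if $A_{ij}\ne0$ or $A_{ji}\neq0$, and $\chi_{ij}=0$ otherwise. With sums over $i\ne j$, a detector $\hat\chi$ has error rates
$$\epsilon^+=\frac{\mathbb E\sum\mathbf 1\{\hat\chi_{ij}=1,\chi_{ij}=0\}}{\mathbb E\sum\mathbf 1\{\chi_{ij}=0\}},\qquad
\epsilon^-=\frac{\mathbb E\sum\mathbf 1\{\hat\chi_{ij}=0,\chi_{ij}=1\}}{\mathbb E\sum\mathbf 1\{\chi_{ij}=1\}}.$$
The Neyman-Pearson problem is to minimize $\epsilon^-$ subject to $\epsilon^+\le\epsilon$. Guessing achieves $\epsilon^-=1-\epsilon$.

### B. Definitions

Let $\mu$ be a distribution with finite support $\mathcal A\subset\mathbb R$, where $0\in\mathcal A$ and $|\mathcal A|\ge2$. Write $H$, $\bar\mu$ and $V$ for its entropy, mean and variance. Logarithms are natural.

**Definition 1.** For $a>0$, the prior $\pi_{\mu,a}$ sets $A_{ij}=a\xi_{ij}$ for $i>j$, with $\xi_{ij}\sim\mu$ independent, and $A_{ij}=0$ otherwise. The vertices are then relabelled uniformly at random. The *capacity* is
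$$C=\tfrac12\log(1+na^2V).$$

This is the triangular prior of [1, Sec. VI], with a finite alphabet in place of continuous weights. In the analysis we use the original labels, which the detector does not see. We write $[k]=\{1,\dots,k\}$ and $\iota(a\xi)=-\log\mu(\xi)$.

## III. Fundamental Limits

**Theorem 1.** *For every $\mu$ and $\delta>0$ there are $n_0$ and $a_0>0$ such that the following hold under $\pi_{\mu,a}$, with $a$ and $n$ fixed as $d\to\infty$.*

*(a) If $n\ge n_0$ and $C\ge H+\delta$, some detector has $\epsilon^++\epsilon^-=O(\log d/d)$.*

*(b) If $a\le a_0$ and $C\le H-\delta$, then for all large $d$ every detector has $\epsilon^++\epsilon^-\ge1-\delta$, even if it is told the causal order.*

Part (a) follows from Theorem 3 below. Part (b) is proved in Appendix E.

**Theorem 2.** *Let $\mu$ be uniform on $\{0,1\}$ and let $a=1$.*

*(a) If $n\ge25$, some detector has $\epsilon^++\epsilon^-=O(\log d/d)$.*

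*(b) If $n\le6$, every detector has $\epsilon^++\epsilon^-\ge0.006$ for every $d\geq 2$.*

*(c) With an absolute constant in place of 25, part (a) also holds when the graph is uniform over all labelled DAGs.*

The proof is in Appendix F. We make four comments on these results.

1. The number $n_0$ does not depend on $a$. Hence a finite sample size works for every $a$, and as $a\to0$ the critical sample size is
$$n^*=(1+o(1))\,\frac{e^{2H}-1}{a^2V}.$$
For fair-coin edges this is $12/a^2$.
2. A large graph can be harder or easier than a small one. Take fair-coin edges and small $a$. At $na^2=11$, a correlation test on two vertices has both error rates near 5%, while on a large graph no detector does appreciably better than guessing. At $na^2=13$ the large graph is recovered almost perfectly.
3. The rate $\log d/d$ is optimal up to the logarithm. Given the order and all other entries, deciding whether $A_{v1}=0$ is a test based on $(x_1,A_{v1}x_1+w_v)$. Its error is positive and independent of $d$, so $\epsilon^++\epsilon^-=\Omega(1/d)$.
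4. The detectors know the alphabet exactly. Variances grow exponentially along the order, so recording the data to the noise level takes $\Theta(d)$ digits per value. We make no claim for continuous weights.

## IV. Sequential Edge Decoding

We begin with the intuition. Row $v$ of $A$ selects one of about $e^{Hv}$ likely points $\sum_{j<v}b_jx_j\in\mathbb R^n$. Given the earlier vertices, $x_v$ has covariance $G=I+a^2V\sum_{j<v}x_jx_j^\top$. If $\bar\mu=0$, each new vertex multiplies $\det G$ by $1+na^2V$ in expectation. The points therefore spread over a volume of about $e^{Cv}$, while the noise occupies a bounded volume. When $C>H$ there is room to separate them. The main task is to prove that they do separate, although every earlier row is an approximate relation among the $x_j$.

The algorithm decodes each row from its largest regressors to its smallest. It combines sphere decoding [14] with a typicality test, in the manner of sequential decoding [15].

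**Algorithm 1 (sequential edge decoding).** The parameters are $h>H$ and $\Lambda>0$.

1. Rank the vertices by increasing absolute value of their first sample. Set $S=\emptyset$.
2. While $S\neq[d]$, run Search$(v,S)$ for $v\notin S$ in increasing rank until some call returns a vector $b$. Make $b$ row $v$ of $\hat A$ and add $v$ to $S$. If no call succeeds, stop and output the empty graph.
3. Output $\hat A$ and its support $\hat\chi$.

*Search$(v,S)$.* Visit all vertices $j$ in decreasing rank. Extend each surviving partial assignment by every $b_j\in a\mathcal A$ if $j\in S$, and by $b_j=0$ otherwise. An assignment survives if it passes two tests.

- (S1) For every interval $I\subset[\operatorname{rank}(v)]$ of assigned ranks, $\sum_{j:\operatorname{rank}(j)\in I}\iota(b_j)\le h|I|+\Lambda$.
- (S2) The unassigned coordinates in $S$ can be given real values so that $\|b\|^2+\|x_v-\sum_{j\in S}b_jx_j\|^2\le d^2$.

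Return any complete survivor, or fail if there is none.

**Theorem 3.** *Assume the hypotheses of Theorem 1(a) and put $h=H+\delta/2$. There are constants $K_1,K_2,K_3$, independent of $d$, such that the following holds for $\Lambda=K_1\log d$. With probability $1-O(1/d)$, Algorithm 1 stops within $d^{K_2}$ arithmetic operations, and $\hat A_{ij}=A_{ij}$ for all $i,j>K_3\log d$.*

Thus directions and weights are recovered along with the support. Only $O(d\log d)$ pairs can be wrong on this event, which gives Theorem 1(a).

*Proof sketch.* The residual of a wrong row is a combination $\sum_jc_jw_j$ of the noise vectors. Revealing the columns of $A$ from last to first generates $c$ one coordinate at a time. We construct a potential of $c$ that bounds the probability of passing (S2), and show that each column multiplies this bound by about $e^{-C}$. Test (S1) lets the number of assignments grow by only $e^h$ per column. Wrong branches therefore die within $O(\log d)$ steps. Appendices B–D give the full proof.

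### A. Complexity Analysis

Test (S2) is a ridge regression, so each assignment costs polynomial time. Aborting after $d^{K_2}$ operations gives a worst-case polynomial algorithm with the same order of error. The exponent depends on $\mu,a,n,\delta$, and our bound on it is large. We do not claim that the method is practical as stated.

## V. Conclusions

Under a dense finite-alphabet prior, the sample size needed for Neyman-Pearson causal discovery does not grow with the graph. For weak weights it is set by the balance between entropy and Gaussian capacity, and a polynomial-time detector attains it. The exact threshold for fixed $a$ remains open. In particular, the ten samples used in [1] lie between the two bounds of Theorem 2.

## Appendix

### A. Definitions

Let $p=\min_{\xi\in\mathcal A}\mu(\xi)$, and let $\Delta$ be the smallest gap between points of $\mathcal A$. The letter $M$ denotes constants that depend only on $\mu$. The letter $K$ denotes constants that may depend on all fixed parameters, but not on $d$. Both may change between occurrences, and $d$ is assumed large unless stated otherwise.

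Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$. We use two standard inequalities.

- *Berry–Esseen.* The distribution function of $\sum c_i\xi_i$ is uniformly within $M\|c\|_\infty/\|c\|$ of the Gaussian one with the same mean and variance.
- *Hoeffding.* The sum deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(M\|c\|^2)}$. The same holds with $\iota(a\xi_i)$ in place of $\xi_i$.

**Definition 2.** Fix $\gamma>0$ and $J\ge3$. For a finite real vector $c$, put
$$\nu_c(t)=\frac1{t^2}\sum_{i:|c_i|\le t}c_i^2,\qquad
\Psi(c)=\int_\gamma^\infty\min\Big\{\frac{\nu_c(t)}J,1\Big\}\frac{dt}t,$$
$$Q(c)=\sup_u\mathbb P\Big(\Big|\sum_i c_i\xi_i-u\Big|\le\gamma\Big).$$
Call $c$ *active* if $\nu_c(t)\ge J-1$ for some $t\ge\gamma$.

Appending a coordinate cannot decrease $\Psi$ and preserves activity. Since $\nu_c(t)\le\|c\|^2/t^2$,
$$\Psi(c)\le\log(\|c\|/\gamma)+\tfrac12\qquad\text{whenever }\|c\|\ge\gamma.\tag{1}$$

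### B. Small-Ball Estimates

The first lemma is a Littlewood–Offord type bound that accumulates over many scales.

**Lemma 1.** *There are numbers $\eta_J\to0$, depending only on $\mu$ and $J$, such that $Q(c)\le Me^{-(1-\eta_J)\Psi(c)}$ for all large $J$ and all $c$ and $\gamma$.*

*Proof.* Call an interval $(2^{i-1}\gamma,2^i\gamma]$, $i\ge1$, occupied if it contains some $|c_l|$. Let $N$ be the number of occupied intervals. Choose one coordinate from every $q$th occupied interval. For $q=q(\mu)$ large enough, distinct assignments to the corresponding $\xi_l$ give sums more than $2\gamma$ apart. Hence $Q\le(1-p)^{\lfloor N/q\rfloor}$, so
$$N\le M(1+\log(1/Q)).\tag{2}$$

Let $E=\{t\ge\gamma:\nu_c(t)\ge\sqrt J\}$ and $\lambda=\int_Edt/t$. Outside $E$, each occupied interval contributes at most $J^{-1/2}$ to $\Psi$. On a maximal run of unoccupied intervals, $\nu_c(t)$ is a multiple of $t^{-2}$, so its part outside $E$ contributes at most $J^{-1/2}/2$. Therefore
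$$\Psi\le\lambda+(2N+1)/\sqrt J.\tag{3}$$

Put $R=J^{1/4}/2$ and $T=R\log R$. If $E$ is nonempty, let $t_1=\min E$ and $t_{i+1}=\min(E\cap[Tt_i,\infty))$ for as long as possible. The minima exist because $\nu_c$ is right-continuous. This produces $k\ge\lambda/\log T$ points.

Choose disjoint groups $\mathcal G_i$ of coordinates of size at most $t_i$, with
$$R^2t_i^2\le\sum_{l\in\mathcal G_i}c_l^2\le2R^2t_i^2.$$
This can be done greedily. The coordinates of size at most $t_i$ have squared mass at least $4R^2t_i^2$, and earlier groups use at most half of that amount. Let $Y_i=\sum_{l\in\mathcal G_i}c_l(\xi_l-\bar\mu)$. Berry–Esseen and Hoeffding give
$$\sup_u\mathbb P(|Y_i-u|\le3t_i)\le M/R,\qquad \mathbb P(|Y_i|>Tt_i)\le M/R.$$

Condition on the variables outside the groups. Fix $B\subset[k]$, and consider the event that $\sum Y_i$ is within $\gamma$ of a given point and that $|Y_i|>Tt_i$ exactly for $i\in B$. Reveal the $Y_i$ with $i\in B$ first, and then the others in decreasing order of $i$. Each of the latter must fall within $\gamma+\sum_{j<i}Tt_j\le3t_i$ of a point already determined. So the event has probability at most $(M/R)^k$. Summing over $B$ gives $Q\le(2M/R)^k$, and thus
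$$\lambda\le\frac{\log T}{\log(R/2M)}\log(1/Q).$$
The fraction tends to 1 as $J\to\infty$. Together with (2) and (3), this proves the lemma. ∎

From now on $J=\sqrt n$ and $\theta=(1-\eta_J)n$. Write $\partial_x\Psi$ for the increase in $\Psi$ when $x$ is appended to $c$.

**Lemma 2.** *There are numbers $\tau_n\to0$, depending only on $\mu$ and $n$, such that the following hold for large $n$.*

*(i) If $c$ is inactive and $|x|\ge\gamma$, then $e^{-\theta\partial_x\Psi}\le\tau_n/|\mathcal A|$.*

*(ii) If $c$ is active and $x=u+a\sum_{i\ne i_0}c_i\xi_i$, for any fixed $u$ and $i_0$, then*
$$\mathbb Ee^{-\theta\partial_x\Psi}\le\beta:=e^{-C}+\tau_n.$$

*Proof.* If $c$ is active, let $t_*$ be the largest $t$ with $\nu_c(t)\ge J-1$. It exists because $\nu_c$ tends to zero and jumps only upward. If $c$ is inactive, let $t_*=\gamma$. For $t>\max(t_*,|x|)$, appending $x$ adds $x^2/t^2$ to $\nu_c(t)$ and leaves it below $J$. Integrating,
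$$\partial_x\Psi\ge\frac1{2J}\min\{x^2/t_*^2,1\}.$$
This gives (i), since $\theta/J\to\infty$.

For (ii), condition on the $\xi_i$ with $|c_i|>t_*$. The remaining coordinates other than $i_0$ have squared mass at least $(J-2)t_*^2$. A Gaussian $Z$ with variance $\sigma^2$ and any mean satisfies $\mathbb Ee^{-zZ^2/2}\le(1+z\sigma^2)^{-1/2}$ for $z>0$. The function $x\mapsto e^{-zx^2/2}$ has total variation 2, so Berry–Esseen yields
$$\mathbb Ee^{-\theta\partial_x\Psi}\le e^{-\theta/2J}+\frac M{\sqrt J}+\big(1+\theta a^2V(1-2/J)\big)^{-1/2}.$$
The last term is at most $[(1-\eta_J)(1-2/J)]^{-1/2}e^{-C}$, which is $e^{-C}+o(1)$ uniformly in $a$. ∎

### C. Counting Wrong Rows

Fix $h>0$, numbers $D,\Lambda'=O(\log d)$, a vertex $v$ and a set $F\subset[v-1]$. For $0\le m<v$, a *level-$m$ candidate* is a vector $b=(b_j)_{j>m}$ with entries in $a\mathcal A$ that satisfies three conditions.

- (C1) $b_j=0$ if $j=v$, if $j>v+D$, or if $j$ is a descendant of $v$. Also, $b_j=A_{vj}$ for $j<v$ outside $F$.
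- (C2) $\sum_{j\in I\cap F}\iota(b_j)\le h|I|+\Lambda'$ for every integer interval $I\subset(m,v)$.
- (C3) Some $t\in\mathbb R^m$ satisfies $\|t\|^2+\|x_v-\sum_{j>m}b_jx_j-\sum_{j\le m}t_jx_j\|^2\le d^2$.

Its *last error*, if there is one, is the largest $l$ with $b_l\ne A_{vl}$.

**Lemma 3.** *Let $r=\max\{1-p^2+\tau_n,\ e^h\beta\}$. For large $n$, the expected number of level-$m$ candidates with last error $l$ is at most $d^Kr^{\min(l,v)-1-m}$.*

*Proof.* Take $\gamma=\frac12\min(a\Delta,a^2\Delta^2)$. Let $\mathcal F_j$ be generated by the columns of $A$ with index greater than $j$. For deterministic $b$, define $c=(c_j)_{j>m}$ downward by
$$c_j=\mathbf 1\{j=v\}-b_j+\sum_{i>j}c_iA_{ij}.\tag{4}$$
Substituting $w_i=x_i-\sum_jA_{ij}x_j$ shows that
$$x_v-\sum_{j>m}b_jx_j=\sum_{i>m}c_iw_i+\sum_{j\le m}y_jx_j,\qquad y_j=\sum_{i>m}c_iA_{ij}.\tag{5}$$

*Step 1: the probability of (C3).* Condition on $\mathcal F_m$ and on $x_1,\dots,x_m$. The vector $Y=(y_1,\dots,y_m,\sum c_iw_i)\in\mathbb R^{m+n}$ then has independent coordinates. Let $Z=[x_1\ \cdots\ x_m\ I_n]$. By (5), condition (C3) says that $ZY=Zu$ for some $u$ with $\|u\|\le d$.

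Let $Z_0$ consist of $n$ columns of $Z$ with the largest absolute determinant. By Cramer's rule, all entries of $Z_0^{-1}Z$ lie in $[-1,1]$. So (C3) implies $\|Z_0^{-1}ZY\|_\infty\le d\sqrt{d+n}$. Given the other coordinates of $Y$, each of the $n$ selected ones must lie in a fixed interval of length $2d\sqrt{d+n}$. Each does so with probability at most $Kd^2e^{-(1-\eta_J)\Psi(c)}$. This follows from Lemma 1 for a coordinate $y_j$, and from (1) for a Gaussian coordinate. Hence, if $\|c\|\ge\gamma$,
$$\mathbb P(\text{C3}\mid\mathcal F_m)\le d^Ke^{-\theta\Psi(c)}.\tag{6}$$

*Step 2: the top of the row.* Put $k=\min(l,v)$ and condition on $\mathcal F_{k-1}$. At most $|\mathcal A|^{D+1}$ choices of $(b_j)_{j\ge k}$ satisfy (C1) and have last error $l$. Fix one. Downward induction in (4) shows that $c$ vanishes on the descendants of $v$, so $c_v=1$. Also $l\neq v$ and $c_l=A_{vl}-b_l$, so $|c_l|\ge a\Delta$. In particular (6) applies.

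*Step 3: the remaining columns.* Reveal the columns $j=k-1,\dots,m+1$ in turn. Call step $j$ active if $(c_i)_{i>j}$ is active. Give it the weight
$$\omega_j=\begin{cases}1,&\text{inactive},\\ e^{h-\iota(b_j)},&\text{active and }j\in F,\\ e^h\,\mathbf 1\{b_j=A_{vj}\},&\text{active and }j\notin F.\end{cases}$$
The active steps form an interval. So (C1) and (C2) imply $\prod_j\omega_j\ge e^{-\Lambda'}$. We claim that
$$\sum_{b_j\in a\mathcal A}\mathbb E\big[\omega_je^{-\theta\partial_{c_j}\Psi}\mid\mathcal F_j\big]\le r.\tag{7}$$

At an active step, condition also on $A_{vj}$. The weights sum to $e^h$, and Lemma 2(ii) with $i_0=v$ gives the bound $e^h\beta$.

At an inactive step, write $c_j=A_{vj}+U-b_j$, where $U=\sum_{i>j,\,i\ne v}c_iA_{ij}$. Two different values of $A_{lj}$ give values of $U$ at least $a^2\Delta^2$ apart. Hence $|U|\ge\gamma$ with probability at least $p$. Given $U$, with probability at least $p$ the entry $A_{vj}$ is the extreme point of $a\mathcal A$ in the direction of $U$. Therefore
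$$\mathbb P(|c_j|<\gamma\text{ for some }b_j\mid\mathcal F_j)\le1-p^2.\tag{8}$$
At most one value of $b_j$ gives $|c_j|<\gamma$. By Lemma 2(i), the others contribute at most $\tau_n$ in total. This proves (7).

Conditions (C1) and (C2) and the last error are determined by $\mathcal F_m$. Apply (6), and then (7) for $j=m+1,\dots,k-1$. The expected count is at most $d^K|\mathcal A|^{D+1}e^{\Lambda'}r^{k-1-m}$, and the factors before $r$ are polynomial in $d$. ∎

### D. Proof of Theorem 3

We have $e^h\beta\le e^{-\delta/2}+e^h\tau_n$. Hence $r<1$ for $n\ge n_0(\mu,\delta)$.

*Step 1: the ranking is nearly correct.* Let $u_i$ be the first sample of vertex $i$. Fix $j$, condition on $u_1,\dots,u_j$, and use Definition 2 with $\gamma=a\Delta|u_j|/2$. For $i>j$, varying $A_{ij}$ shows that $|u_i|\ge\gamma$ with probability at least $p$, given $u_1,\dots,u_{i-1}$. By Lemma 2, appending $u_i$ therefore multiplies $e^{-\theta\Psi}$ by at most $r$ in conditional expectation. So
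$$\mathbb Ee^{-\theta\Psi(u_1,\dots,u_{i-1})}\le r^{i-1-j}.$$
The event $|u_i|\le|u_j|$ confines $\sum_{l<i}u_l\xi_{il}$ to an interval of length $4\gamma/(a^2\Delta)$, given $w_i$. Lemma 1 and Jensen's inequality give
$$\mathbb P(|u_i|\le|u_j|)\le K\,\mathbb EQ(u_1,\dots,u_{i-1})\le Kr^{(i-1-j)/n}.$$
For a suitable $D=\lceil K\log d\rceil$, it follows that with probability at least $1-1/d$,
$$i\ge j+D\ \Longrightarrow\ \operatorname{rank}(i)>\operatorname{rank}(j).\tag{9}$$
This also implies $|\operatorname{rank}(i)-i|<D$ for all $i$.

*Step 2: true rows survive.* For an interval $I\subset[v-1]$, Hoeffding gives
$$\mathbb P\Big(\sum_{j\in I}\iota(A_{vj})>h|I|+z\Big)\le2e^{-\delta z/M}.$$
With $z=K\log d$, none of these events occurs, with probability $1-O(1/d)$. With the same probability, $\|A_v\|^2+\|w_v\|^2\le d^2$ for every row $A_v$. Assume these events and (9).

Passing between an interval of labels in $[v-1]$ and the corresponding interval of ranks in $[\operatorname{rank}(v)]$ adds at most $3D$ vertices, in either direction. Two consequences follow. For $K_1$ large, every true row passes (S1). Conversely, (S1) implies (C2) with $F=[v-1]$ and $\Lambda'=\Lambda+3D\log(1/p)$, on labels exceeding every unassigned rank by more than $D$.

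Let $v_*$ be the smallest label outside $S$. Its parents lie in $S$, so Search$(v_*,S)$ succeeds. Thus the algorithm places every vertex. By (9), each tried vertex $v$ satisfies $v_*\le v<v_*+D$. As $v_*$ never decreases, $S\subset[v+D]$ whenever $v$ is tried.

*Step 3: correctness.* Let $L=K_3\log d$. By Lemma 3, for $K_3$ large, with probability $1-O(1/d)$ no $v>L$ has a level-0 candidate with last error above $L$.

Suppose $\hat A_{vl}\ne A_{vl}$ for some $v,l>L$, and take $v$ largest. Every edge of $A$ between vertices with labels at least $v$ is then an edge of $\hat A$. Since $\hat A$ is acyclic, its row $v$ vanishes on the true descendants of $v$. This row is therefore a level-0 candidate with last error above $L$, a contradiction.

*Step 4: running time.* There are at most $d^2$ searches. If $v\le L$, each stage has at most $|\mathcal A|^{L+D}$ assignments.

Let $v>L$. By Step 3, every true descendant of $v$ is placed after $v$, so none is in $S$ when $v$ is tried. Consider the survivors once the ranks above $m_0$ are assigned, and put $m=m_0+D$. If $m\ge v$, there are at most $|\mathcal A|^{3D}$ of them. Otherwise each restricts to a level-$m$ candidate, and at most $|\mathcal A|^{2D}$ survivors share a restriction.

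For each $v$ and $m$, at most one candidate has no error. By Lemma 3 and Markov's inequality, the total number of the others is at most $d^K$ with probability at least $1-1/d$. ∎

### E. Proof of Theorem 1(b)

Throughout this subsection the order is revealed. Row $A_v$ is independent of $x_{<v}$, and it is conditionally independent of $x_{>v}$ given $x_{\le v}$. Its entries are independent. So for $B\subset[v-1]$, writing $x$ for all the data,
$$\sum_{j\in B}I(A_{vj};x)\le I(A_{v,B};x_v\mid x_{<v}).\tag{10}$$

**Lemma 4.** *Put $s=a^2V$ and $\alpha=a\bar\mu$. For all $n$, $v$ and $\kappa>0$, we have $I(A_v;x_v\mid x_{<v})\le\frac{v-1}2\log\Gamma$, where*
$$\Gamma=\max\big\{1+(s+\kappa)n,\ \ (1+\alpha)^2+s\alpha^2/\kappa+s(n-1)\big\}.$$

*Proof.* Define
$$G_k=I_n+s\sum_{j\le k}x_jx_j^\top,\qquad u_k=\sum_{j\le k}x_j,\qquad \tilde G_k=G_k+\kappa u_ku_k^\top.$$
Given $x_{\le k}$, we have $x_{k+1}=\alpha u_k+\zeta$, where $\zeta$ has mean zero and covariance $G_k$. Use the inner product defined by $G_k^{-1}$, and put $q=|u_k|^2$. Then $\mathbb E|\zeta|^2=n$ and $\mathbb E\langle\zeta,u_k\rangle^2=q$. The determinant formula for a rank-two update gives
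$$\frac{\det\tilde G_{k+1}}{\det G_k}=1+s|x_{k+1}|^2+\kappa|u_{k+1}|^2+s\kappa\big(q|\zeta|^2-\langle\zeta,u_k\rangle^2\big).$$
Its conditional expectation is
$$1+(s+\kappa)n+\kappa q\big[(1+\alpha)^2+s\alpha^2/\kappa+s(n-1)\big]\le\Gamma(1+\kappa q).$$
Since $\det\tilde G_k=(1+\kappa q)\det G_k$, induction gives $\mathbb E\det G_k\le\mathbb E\det\tilde G_k\le\Gamma^k$. Gaussians maximize entropy for a given covariance, so the information is at most $\frac12\mathbb E\log\det G_{v-1}$. Jensen's inequality finishes the proof. ∎

We now reveal a small part of each row and show that the rest already uses nearly all of this information. The argument is in the spirit of the area-theorem reasoning in [11].

We may assume $\delta<H$. Extra samples can be ignored, so let $n$ be the largest integer with $C\le H-\delta$. Take $\kappa=sa$. As $a\to0$, we have $n\to\infty$, and both $-\log\beta$ and $\frac12\log\Gamma$ tend to $H-\delta$.

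Fix an integer $P>H/\delta$ and a number $\eta>0$, and put $h=(1-1/P)H+\eta$. For small $a$,
$$r=e^h\beta>1,\qquad \tfrac12\log\Gamma+\log\beta\le\eta.$$
Let $B$ be a residue class modulo $P$ in $[v-1]$, and let $F=[v-1]\setminus B$. Let $\mathcal L$ be the set of level-0 candidates with $D=0$. This set is determined by $x_{\le v}$ and $A_{v,B}$.

Since $|I\cap F|\le(1-1/P)|I|+1$, Hoeffding shows that $A_v\in\mathcal L$ with probability $1-O(1/d)$, for a suitable $\Lambda'=K\log d$. Lemma 3 gives $\mathbb E|\mathcal L|\le d^Kr^v$. Describe $A_v$ by its position in $\mathcal L$ when it belongs to $\mathcal L$, and in full otherwise. This bounds its conditional entropy:
$$H(A_{v,F}\mid x_{\le v},A_{v,B})\le v(h+\log\beta)+O(\log d).$$
The entropy of $A_{v,F}$ is $(1-1/P)Hv+O(1)$, so
$$I(A_{v,F};x_v\mid x_{<v},A_{v,B})\ge v(-\log\beta-\eta)-O(\log d).$$
By Lemma 4 and the chain rule, $I(A_{v,B};x_v\mid x_{<v})\le2\eta v+O(\log d)$. Sum (10) over the $P$ classes and over $v$. The average of $I(A_{vj};x)$ over pairs $j<v$ is then at most $2P\eta+o(1)$.

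Every pair is an edge with probability $\rho=1-\mu(0)$. Let $T_{vj}$ be the total variation distance between the laws of $x$ given $\chi_{vj}=0$ and given $\chi_{vj}=1$. Pinsker's inequality gives $I(\chi_{vj};x)\ge2\rho(1-\rho)T_{vj}^2$. For any detector, $1-\epsilon^+-\epsilon^-$ is at most the average of the $T_{vj}$. Hence
$$1-\epsilon^+-\epsilon^-\le\sqrt{\frac{P\eta}{\rho(1-\rho)}}+o(1).$$
Choose $\eta$ so that the square root is below $\delta$. ∎

### F. Proof of Theorem 2

*Part (a).* Use exactly 25 samples. Output any acyclic 0/1 matrix whose residual vectors all have norm at most $d$, or the empty graph if there is none. The true matrix qualifies with probability $1-O(1/d)$.

Between $v$ and $i>v+D$ there are at least $D$ disjoint possible two-edge paths, each present with probability $1/4$. So for $D=\lceil K\log d\rceil$, with probability $1-O(1/d)$, every such $i$ is a descendant of $v$. By Step 3 of Appendix D, it suffices to prove the bound of Lemma 3 for $m=0$ and $F=[v-1]$, without (C2), with some $r<1$.

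By (5), $\mathbb P(\text{C3}\mid A)\le(d/\|c\|)^{25}$. Fix the top of the row as in Step 2 of Lemma 3. The vector $c$ has integer entries and starts with at least two nonzero ones. We reveal the remaining columns in two phases.

The first phase lasts while $c$ has fewer than four nonzero entries. Give weight 1 to a step with $c_j=0$ and weight $1/10$ to any other step. By (8), the expected weight summed over $b_j$ is at most $3/4+2/10<0.99$. The product of the weights is at least $1/100$.

At the start of the second phase, set $\tilde c_i=1$ on four nonzero entries and $\tilde c_i=0$ on the other existing entries. At each later step let $s$ be the current norm of $\tilde c$, and append $\tilde c_j=\min(|c_j|,s/2)$. Then $\tilde c_i\le|c_i|$ and $\tilde c_i\le s/2$ always hold. By concavity, $\frac{25}2\log(1+z)\ge11z$ on $[0,1/4]$. So the new norm $s'$ satisfies
$$(s/s')^{25}\le(4/5)^{25/2}+e^{-11c_j^2/s^2},\qquad (4/5)^{25/2}<0.062.$$

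We bound the last exponential by the Fourier and Hölder argument used by Ball [16]. Let $g$ be standard Gaussian. For $\tilde c_i>0$, put $\phi_i=\sqrt{22}\,c_i/(2s)$ and $q_i=s^2/\tilde c_i^2$. Then $\sum1/q_i=1$, $q_i\ge4$ and $q_i\phi_i^2\ge5.5$. For either value of $b_j$,
$$\mathbb E\big[e^{-11c_j^2/s^2}\mid\mathcal F_j\big]\le\mathbb E\prod_i|\cos(g\phi_i)|\le\prod_i\big(\mathbb E|\cos(g\phi_i)|^{q_i}\big)^{1/q_i}.$$
Put $y=(1+q_i\phi_i^2)^{-1/2}$, so that $y^{-2}\ge6.5$. We have $|\cos z|^{q_i}\le\sum_{t\in\mathbb Z}e^{-q_i(z-\pi t)^2/2}$. Gaussian integration, the bound $q_i\ge4$ and Poisson summation give
$$\mathbb E|\cos(g\phi_i)|^{q_i}\le y\sum_{t\in\mathbb Z}e^{-2\pi^2t^2y^2}=\frac1{\sqrt{2\pi}}\sum_{t\in\mathbb Z}e^{-t^2/(2y^2)}\le\frac1{\sqrt{2\pi}}\sum_{t\in\mathbb Z}e^{-3.25t^2}<0.43.$$
Thus the conditional expectation of $(s/s')^{25}$, summed over the two values of $b_j$, is below $2(0.062+0.43)<0.99$. The product of these ratios is at least $\|c\|^{-25}$. The expected count is therefore at most $100\cdot2^{D+1}d^{25}(0.99)^{\min(l,v)-1}$.

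*Part (b).* It suffices to take $n=6$. Lemma 4 with $s=1/4$, $\alpha=1/2$ and $\kappa=1/5$ gives $\Gamma=61/16$. By (10), the average conditional entropy of an entry given the data is at least $\frac12\log(64/61)>0.023$. The average error probability is $(\epsilon^++\epsilon^-)/2$. The binary entropy of $0.003$ is below $0.021$, so Fano's inequality proves the claim.

*Part (c).* We use the layer decomposition of a random DAG [17]. Remove all sinks repeatedly, and list the removed layers in reverse order, with sizes $k_1,\dots,k_t$. Label the vertices layer by layer, and let $\ell_j$ be the size of the layer containing $j$.

Given the layers, the columns of $A$ are independent. Column $j$ consists of fair coins below the diagonal, conditioned on $j$ having no child in its own layer and some child in the next layer, if there is one. This event has probability at least $2^{-\ell_j}$. With $k_{t+1}=\infty$, the probability of a sequence of sizes is proportional to
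$$\prod_i\frac{2^{-\binom{k_i}2}}{k_i!}\,\big(1-2^{-k_{i+1}}\big)^{k_i}.$$

We compare sequences by splitting layers into singletons.

- Splitting a largest layer, of size $k$, multiplies the probability by at least $2^{\binom k2-2k}$. For fixed $k$ this map is at most $d$-to-one. Hence all layers have size at most $\log d$, with probability $1-O(1/d)$.
- Splitting initial layers of total size $k$ multiplies it by at least $2^{\sum\binom{k_i}2-k}$. This map is at most $2^k$-to-one. Hence such layers have $\sum\binom{k_i}2\ge3k+\log_2d$ with probability at most $2^{-k}/d$.

So with probability $1-O(1/d)$,
$$\max_j\ell_j\le\log d,\qquad\sum_{j\le k}\ell_j\le7k+K\log d\quad\text{for all }k.\tag{11}$$

Condition on layers satisfying (11). The entries $A_{ij}$ with $i-j\ge2\log d$ are fair coins, independent of all other entries. Hence both denominators of the error rates are $\Theta(d^2)$, and the descendant bound of part (a) holds with a larger $K$.

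Use the detector of part (a) with $n$ samples. Repeat the proof of Lemma 3 with $m=0$ and without (C2), with three changes.

1. Give the first $\lceil2\log d\rceil$ steps weight 1 and bound each sum in (7) by 2. This costs a factor $d^K$.
2. At later inactive steps, $A_{vj}$ and $A_{lj}$ are independent fair coins. So (8) still holds, and the sum is at most $3/4+\tau_n$.
3. At later active steps, the conditioning multiplies the bound of Lemma 2(ii) by at most $2^{\ell_j}$. Use the weight $\omega_j=2^{7-\ell_j}$, so that the sum is at most $2^8\beta$.

The steps in item 3 form an initial interval of labels, so (11) gives $\prod\omega_j\ge d^{-K}$. Finally, $\beta=(1+n/4)^{-1/2}+\tau_n\to0$. Both $3/4+\tau_n$ and $2^8\beta$ are therefore below 1 once $n$ exceeds an absolute constant. ∎

## References

[1] J. Shaska and U. Mitra, "Causal link discovery with unequal edge error tolerance," arXiv:2507.21570, 2025.

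[2] J. Sun, D. Taylor, and E. M. Bollt, "Causal network inference by optimal causation entropy," *SIAM J. Appl. Dyn. Syst.*, 2015.

[3] X. Kang and B. Hajek, "Lower bounds on information requirements for causal network inference," *Proc. IEEE ISIT*, 2021.

[4] J. Peters and P. Bühlmann, "Identifiability of Gaussian structural equation models with equal error variances," *Biometrika*, 2014.

[5] M. Gao, W. M. Tai, and B. Aragam, "Optimal estimation of Gaussian DAG models," arXiv:2201.10548, 2022.

[6] C. Daskalakis, V. Kandiros, and R. Yao, "Learning Gaussian DAG models without condition number bounds," arXiv:2511.06164, 2025.

[7] D. Shin, B. Kang, I. Lee, and G. Park, "Hold-out scoring for efficient Gaussian DAG learning," arXiv:2610.02785, 2026.

[8] E. Jahn, V. Chandrasekaran, F. Eberhardt, and L. Schulman, "Causal discovery with false positive error control," arXiv:2611.25376, 2026.

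[9] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," arXiv:1803.06716, 2018.

[10] D. Gamarnik, E. C. Kızıldağ, and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," arXiv:1910.10890, 2019.

[11] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *Proc. COLT*, 2019.

[12] D. Viswanath and L. N. Trefethen, "Condition numbers of random triangular matrices," *SIAM J. Matrix Anal. Appl.*, 1998.

[13] A. Reisach, C. Seiler, and S. Weichwald, "Beware of the simulated DAG! Causal discovery benchmarks may be easy to game," *Proc. NeurIPS*, 2021.

[14] U. Fincke and M. Pohst, "Improved methods for calculating vectors of short length in a lattice, including a complexity analysis," *Math. Comp.*, 1985.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

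[16] K. Ball, "Cube slicing in $\mathbb R^n$," *Proc. Amer. Math. Soc.*, 1986.

[17] B. D. McKay, "On the shape of a random acyclic digraph," *Math. Proc. Cambridge Philos. Soc.*, 1989.
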